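# Graphical representation of convex Hamiltonians and Lipschitz parametrization of convex boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Hamiltonian $H(t,x,p)$ that is measurable in time, convex in the fiber, and locally Lipschitz in the state with a constant of order $1+|p|$. We ask when $H$ is represented by a Lipschitz control system whose running cost is exactly the Fenchel transform of $H$ at the velocity. We prove that a Lipschitz condition on the values of the transform at the boundary of its domain is enough. In particular, no condition is needed when that domain is always open. In dimension one our condition is also necessary. In higher dimensions, Lipschitz dependence of the graph of the transform on the state is necessary but not sufficient. The main tool is a retraction onto the closed convex subsets of $\mathbb R^m$ that sends exterior points to the boundary and is jointly Lipschitz in the point and the set, with a constant depending only on $m$.

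## 1. Introduction

We are concerned with the control problems behind the Hamilton-Jacobi-Bellman (HJB) equation
$$-V_t+H(t,x,-D_xV)=0,\tag{1.1}$$
where $x\in\mathbb R^n$ and $H$ is convex in its last variable. A *representation* of $H$ consists of a control set $U$, a dynamics $f$, and a running cost $\ell$ such that
$$H(t,x,p)=\sup_{u\in U}\{\langle p,f(t,x,u)\rangle-\ell(t,x,u)\}.$$
If $H^*$ denotes the Fenchel transform in the fiber, every representation satisfies
$$\ell(t,x,u)\ge H^*(t,x,f(t,x,u)).\tag{1.2}$$
A representation is called *graphical* if $(f,\ell)(t,x,U)$ is exactly the graph of $H^*(t,x,\cdot)$. Then equality holds in (1.2), so the cost of each control is the action of its trajectory.

Ishii [7] constructed representations with continuous data. Rampazzo [14] and, for Hamiltonians measurable in time, Frankowska and Sedrakyan [6] obtained Lipschitz graphical ones by parametrizing the domain of $H^*$. Their hypothesis (H5) forces $H^*$ to be Lipschitz on its whole domain, locally in the state (cf. [9, Section 1]). This already excludes $H=\sqrt{1+|p|^2}-|x|$. Misztela [10, 11] removed (H5) by parametrizing the epigraph of $H^*$, at the price of giving up equality in (1.2). The infinite horizon results of Basco [4] and of Misztela and Plaskacz [12] also use epigraphical representations. In the remark closing Section 4 of [4], the difference between the two sides of (1.2) is estimated by a quantity that grows with the dimension and the size of the data. We ask when this difference can be made zero without losing Lipschitz continuity.

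The difficulty lies in the available retractions onto a convex set $K$. The nearest point map sends exterior points to the boundary, but it is only $1/2$-Hölder in $K$ (cf. [1]). The parametrizations of Łojasiewicz [8], Ornelas [13], and Aubin and Frankowska [3, Chapter 9] are Lipschitz in $K$. However, the map used in [3, 4, 10–12], the Steiner point of $K\cap B(u,2d(u,K))$, lands in the interior of $K$ whenever $u\notin K$ and $K$ has interior points. Radial projections reach the boundary, but their constants blow up as $K$ becomes thin.

We construct a retraction that both reaches the boundary and is Lipschitz in $K$, uniformly over all non-empty closed convex sets (Theorem 3.1). For convex Hamiltonians with the usual Lipschitz condition in the state (H.1–2 below), this gives a Lipschitz parametrization of exactly the boundary of the epigraph of $H^*$. We deduce a Lipschitz graphical representation under a condition, H.3, that involves only the boundary values of $H^*$ and is void for open domains (Theorem 4.1). For $n=1$ this settles the question (Proposition 4.1). For $n\ge2$, H.3 is sufficient but not necessary, and we show that it cannot be replaced by the Lipschitz continuity of the graph of $H^*$ (Proposition 4.2).

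Section 2 collects three elementary lemmas. The retraction is built in Section 3, and Section 4 treats Hamiltonians. Section 5 gives the consequence for state constrained problems on infinite horizon.

NOTATIONS: $B(x,r)$ is a closed Euclidean ball, $\mathbb B:=B(0,1)$, and $d(x,E)$ is the distance from $x$ to $E$. We write cl, int, bdr, and co for closure, interior, boundary, and convex hull, always in the ambient space. The family of non-empty closed convex subsets of $\mathbb R^m$ is $\mathscr C^m$, and $\mathscr C^m_b$ consists of the bounded ones. The canonical basis is $e_1,\dots,e_m$, the maximum norm is $|\cdot|_\infty$, and $a_+:=\max\{a,0\}$.

## 2. Preliminaries on convex analysis

Let $d_H$ be the extended Hausdorff distance. As in [16, Chapter 4], for $J,K\in\mathscr C^m$ we put
$$d_r(J,K):=\sup_{|y|\le r}|d(y,J)-d(y,K)|\le d_H(J,K).$$
For $s\ge0$ we write $K^s:=K+s\mathbb B$. Since $d(y,K^s)=(d(y,K)-s)_+$,
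$$d_r(J^s,K^\sigma)\le d_r(J,K)+|s-\sigma|,\tag{2.1}$$
and the same holds for $d_H$. Our first lemma is a variant of Robinson's error bound [15].

**Lemma 2.1.** *Let $K\in\mathscr C^m$, let $E$ be a hyperplane, and let $y\in E$ and $\varepsilon>0$ satisfy $d(y,K)\le\varepsilon$. Assume that each closed half-space bounded by $E$ contains a point $a\in K$ with $|a-y|\le M(d(a,E)+\varepsilon)$.*

*Then $d(y,K\cap E)\le(1+M)\varepsilon$.*

*Proof.* Let $b\in K$ be nearest to $y$. We may assume $b\notin E$. Take $a$ in the half-space not containing $b$. Then $(1-\theta)b+\theta a\in K\cap E$ for
$$\theta=\frac{d(b,E)}{d(b,E)+d(a,E)}\le\frac{\varepsilon}{\varepsilon+d(a,E)}.$$
This point is within $\varepsilon+\theta|a-y|\le(1+M)\varepsilon$ of $y$. ∎

The next lemma is a local form of the intersection lemma in [3, Chapter 9].

**Lemma 2.2.** *Let $\lambda\ge2$ and $P_\lambda(u,K):=K\cap B(u,\lambda d(u,K))$. Assume that $K,K'\in\mathscr C^m$ and $|u|,|u'|,d(0,K),d(0,K')\le r$.*

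*Then*
$$d_H(P_\lambda(u,K),P_\lambda(u',K'))\le(3\lambda+7)\,\delta,\qquad \delta:=|u-u'|+d_{(2\lambda+1)r}(K,K').$$

*Proof.* Put $\alpha=d(u,K)$, so that $|\alpha-d(u',K')|\le\delta$. Let $y'\in P_\lambda(u',K')$. Since $|y'|\le(2\lambda+1)r$, there is $y\in K$ with $|y-y'|\le\delta$. Then $\beta:=|y-u|\le\lambda\alpha+(\lambda+2)\delta$.

If $\beta\le\lambda\alpha$, then $y\in P_\lambda(u,K)$. Otherwise, let $a\in K$ be nearest to $u$ and let $\theta=(\beta-\lambda\alpha)/(\beta-\alpha)$. The point $(1-\theta)y+\theta a$ lies in $P_\lambda(u,K)$, and its distance from $y$ is at most
$$(\lambda+2)\delta\,\frac{\beta+\alpha}{\beta-\alpha}\le3(\lambda+2)\delta.$$
We conclude by symmetry. ∎

**Lemma 2.3.** *Let $g$ be a real lower semicontinuous function on a convex set $X\subset\mathbb R^k$, and let $N$ be a seminorm. Assume that, for each $\omega\in X$, we have $g(\omega')\le g(\omega)+N(\omega'-\omega)$ for all $\omega'\in X$ near $\omega$.*

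*Then $|g(\omega')-g(\omega)|\le N(\omega'-\omega)$ for all $\omega,\omega'\in X$.*

*Proof.* The set of $\theta\in[0,1]$ with $g(\omega+\theta(\omega'-\omega))\le g(\omega)+\theta N(\omega'-\omega)$ is closed and contains $0$. By the assumption, its maximum is $1$. ∎

## 3. Parametrization of boundaries of convex sets

**Theorem 3.1 (Boundary retraction).** *For every $m\ge1$ there exist $\Lambda_m\ge1$ and $R_m:\mathbb R^m\times\mathscr C^m\to\mathbb R^m$ such that:*

*(i) $R_m(u,K)=u$ if $u\in K$, and $R_m(u,K)\in\operatorname{bdr}K$ if $u\notin K$;*

*(ii) whenever $|u|,|u'|,d(0,K),d(0,K')\le r$,*
$$|R_m(u,K)-R_m(u',K')|\le\Lambda_m\big(|u-u'|+d_{\Lambda_mr}(K,K')\big).$$

*In particular, $R_m$ is $\Lambda_m$-Lipschitz with respect to $|u-u'|+d_H(K,K')$.*

Comparing $u$ with its nearest point in $K$, we see that any such map satisfies
$$|R_m(u,K)-u|\le(\Lambda_m+1)\,d(u,K).\tag{3.1}$$

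The proof is by induction on $m$, retracting inside hyperplane sections. We first treat sets that contain a two-dimensional disc of fixed size. For a general compact set, parallel sections work except near two tips, and near each tip a rescaled copy of the set contains such a disc.

A *move* on a family $\mathscr F\subset\mathscr C^m$ is a map $T:\mathbb R^m\times\mathscr F\to\mathbb R^m$ with $T(u,K)=u$ for $u\in K$ and $T(u,K)\notin\operatorname{int}K$ for $u\notin K$. It is a *boundary retraction* if, in addition, $T(u,K)\in K$ for all $(u,K)$. We use two immediate facts throughout.

- A composition of moves, with $K$ kept fixed, is a move. A point that has reached $K$ is never displaced again.
- If $T$ is a move on $\mathscr F$ and $K\subset\tilde K(u,K)\in\mathscr F$, then $(u,K)\mapsto T(u,\tilde K(u,K))$ is a move.

From now on, let $r_0:=6\sqrt m$ and $c:=1/(10\sqrt m)$. Let $\mathscr G$ be the family of all $J\in\mathscr C^m$ such that $J\cap B(0,r_0)$ contains a two-dimensional disc of radius $c$.

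**Lemma 3.1.** *Let $m\ge2$ and assume Theorem 3.1 in dimension $m-1$.*

*Then for every $r>0$ there exist $M_r>0$ and a move $(u,J)\mapsto u+\Theta_r(u,J)$ on $\mathscr G$ such that:*

*(i) $u+\Theta_r(u,J)\in J$ if $|u|\le r$, and $\Theta_r(u,J)=0$ if $|u|\ge r+1$;*

*(ii) $|\Theta_r|\le M_r$ and $|\Theta_r(u,J)-\Theta_r(u',J')|\le M_r(|u-u'|+d_{M_r}(J,J'))$.*

*Proof.* Every family $\mathscr F$ in this proof is stable under $J\mapsto J^s$, and $d(0,J)$ is bounded on it. Call a map $T$ on $U\times\mathscr F$, with $U\subset\mathbb R^m$, *tame* if for every $r$ there is $C$ such that
$$|T(u,J)|\le C,\qquad|T(u,J)-T(u',J')|\le C(|u-u'|+d_C(J,J'))$$
for all $u,u'\in U\cap B(0,r)$ and $J,J'\in\mathscr F$. Tameness is preserved by composition and by conjugation with a similarity.

STEP 1 (cut-off): Let $F\subset\mathbb R^m$ be closed and non-empty, and let $U=\{d(\cdot,F)\le1/2\}$. Suppose that $T$ is tame on $U\times\mathscr F$, with
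$$T(u,J)=u\ \text{ if }u\in J,\qquad T(u,J)\in\operatorname{bdr}J\ \text{ if }u\notin J.\tag{3.2}$$
Put $s=\min\{1,4d(u,F)\}\,d(u,J)$. Define $T^F(u,J):=T(u,J^s)$ for $u\in U$, and $T^F(u,J):=u$ otherwise.

Then $T^F$ is a move, and $T^F(u,J)\in J$ for $u\in F$. If $d(u,F)\ge1/4$, then $u\in J^s$, so $T^F(u,J)=u$. By (2.1), $T^F$ is tame on $U$, and it is also tame on $\{d(\cdot,F)\ge1/4\}$. Two points at distance at most $1/4$ lie together in one of these sets. For the other pairs, the required estimate follows from boundedness. Hence $T^F$ is tame.

STEP 2 (one disc): Let $\pi$ be the orthogonal projection onto $W=\operatorname{span}(e_1,e_2)$, and let $\mathscr F=\{J\in\mathscr C^m: W\cap B(0,4)\subset J^1\}$. For a unit vector $\nu\in W$, let $O_\nu$ be the rotation of $W$ taking $e_1$ to $\nu$, extended by the identity on $W^\perp$. For $|\tau|\le2$, the map $\iota(y):=O_\nu(\tau,y)$ is an isometry of $\mathbb R^{m-1}$ onto $E=\{\langle\nu,\cdot\rangle=\tau\}$. Put $\Sigma:=\iota^{-1}(J)$.

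Each $J\in\mathscr F$ has points within distance $1$ of $4\nu$ and of $-4\nu$. They lie in $B(0,5)$, on opposite sides of $E$, and at distance at least $1$ from $E$. So $\Sigma\in\mathscr C^{m-1}$ and $d(0,\Sigma)\le5$.

Let $\Sigma'$ correspond to $(\nu',\tau',J')$. Given $r>0$, put $\varrho=2r+5$ and
$$\delta=|\nu-\nu'|+|\tau-\tau'|+d_{\varrho+2}(J,J').$$
If $y\in\Sigma'$ and $|y|\le\varrho$, then $d(\iota(y),J)\le(\varrho+2)\delta$. Lemma 2.1, with $M=\varrho+7$, gives $d(y,\Sigma)\le(\varrho+8)(\varrho+2)\delta$. The nearest point in $\Sigma'$ to any point of $B(0,r)$ lies in $B(0,\varrho)$. By symmetry, we obtain
$$d_r(\Sigma,\Sigma')\le(\varrho+8)(\varrho+2)\delta.$$

Now let $\nu$ be a Lipschitz function of $u\in U$ such that $\tau:=\langle\nu,u\rangle\in[-2,2]$. By the last estimate, the induction hypothesis, and (3.1), the map
$$T(u,J):=\iota\big(R_{m-1}(\iota^{-1}(u),\Sigma)\big)$$
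is tame on $U\times\mathscr F$. It satisfies (3.2), because $\iota(\operatorname{bdr}\Sigma)\subset\operatorname{bdr}J$. We apply Step 1 with the two choices
$$F_1=\{|u_1|\le1\},\ \ \nu=e_1;\qquad F_2=\{|\pi u|\ge1\},\ \ \nu=\frac{u_1e_2-u_2e_1}{|\pi u|}.$$
The first move preserves $u_1$, so it sends every point into $J\cup F_2$. Following it by the second move gives a tame boundary retraction on $\mathscr F$.

STEP 3 (all discs): The discs of radius $c$ in $B(0,r_0)$ form a compact family for $d_H$. Choose a $c/4$-net $\Delta_1,\dots,\Delta_N$ in it. After a similarity, Step 2 gives a tame boundary retraction $T_i$ on $\{J:\Delta_i\subset J^{c/4}\}$. The function
$$s_i(J):=\Big(\max_{y\in\Delta_i}d(y,J)-c/4\Big)_+$$
is $1$-Lipschitz for $d_{r_0}$, so $T_i(u,J^{s_i(J)})$ is a tame move on $\mathscr G$. For each $J\in\mathscr G$, some $s_i(J)$ vanishes. The composition $T$ of these $N$ moves is therefore a tame boundary retraction on $\mathscr G$.

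Put $\Theta_r(u,J):=T^{B(0,r)}(u,J)-u$. Step 1 gives (i). Statement (ii) holds because $\Theta_r$ is tame and vanishes for $|u|\ge r+1$. ∎

For $K\in\mathscr C_b^m$, let $w_j(K):=\max_Ky_j-\min_Ky_j$. Let $\mathscr F_i$ be the family of all $K\in\mathscr C^m_b$ with $w_i(K)=\max_jw_j(K)$.

**Lemma 3.2.** *Let $m\ge2$. There exist Lipschitz maps $v^\pm:\mathscr F_m\to\mathbb R^m$ such that the numbers $\rho^-:=\min_Ky_m-v^-_m$ and $\rho^+:=v_m^+-\max_Ky_m$ are non-negative and, for each sign:*

*(i) $|y-v^\pm|\le2\sqrt m\,|y_m-v^\pm_m|$ for all $y\in K$;*

*(ii) if $\rho^\pm>0$, then $(K-v^\pm)/\rho^\pm\in\mathscr G$.*

*Proof.* By reflection it is enough to construct $v=v^-$. For $j<m$, define $v_j$ and $\zeta_j$ by
$$2\zeta_j-v_j=\min_{y\in K}(2y_m-y_j),\qquad2\zeta_j+v_j=\min_{y\in K}(2y_m+y_j),$$
and put $v_m:=\min_{j<m}\zeta_j$. These are Lipschitz functions of $K$. On $K$ we have
$$\pm(y_j-v_j)\le2(y_m-\zeta_j),\tag{3.3}$$
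and equality is attained for each sign. Hence $|y-v|_\infty\le2(y_m-v_m)$ on $K$. This gives $\rho:=\rho^-\ge0$ and (i).

Suppose $\rho>0$ and fix $j<m$ with $\zeta_j=v_m$. Let $a$ and $a^*$ minimize and maximize $y_m$ on $K$. Assume $a_j\le v_j$, the other case being symmetric. By the equality case of (3.3), there is $b\in K$ with $b_j-v_j=2\tau$, where $\tau:=b_m-v_m\ge\rho$. In particular, $w_m\ge w_j\ge2\tau\ge\rho$.

The vectors $\xi=(b-a)/\tau$ and $\eta=(a^*-a)/w_m$ satisfy
$$|\xi|_\infty\le4,\quad\xi_j\ge2,\quad0\le\xi_m\le1,\quad|\eta|_\infty\le1,\quad\eta_m=1.$$
Thus $\xi_j\eta_m-\xi_m\eta_j\ge1$. By convexity, $(K-v)/\rho$ contains the triangle with vertices $a^0=(a-v)/\rho$, $a^0+\xi$, and $a^0+\eta$. This triangle lies in $[-6,6]^m$. Its area is at least $1/2$ and its perimeter at most $10\sqrt m$, so its inradius is at least $c$. ∎

**Lemma 3.3.** *Let $m\ge2$ and assume Theorem 3.1 in dimension $m-1$.*

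*Then there is a boundary retraction on $\mathscr F_m$ that is Lipschitz with respect to $|u-u'|+d_H(K,K')$.*

*Proof.* STEP 1 (parallel sections): Write $u=(\bar u,u_m)$. Let $z$ be the point of $[v_m^-,v_m^+]$ nearest to $u_m$, let $E=\{y_m=z\}$, and put
$$h^\pm:=|z-v_m^\pm|,\qquad s:=\max\{0,\ 2\rho^--h^-,\ 2\rho^+-h^+\},\qquad g^\pm:=h^\pm+s.$$
These are Lipschitz functions of $(u,K)$, and $g^\pm\ge\max\{s,2\rho^\pm\}$.

Let $y\in E$ and $\varepsilon\ge d(y,K^s)$. Some $k\in K$ is within $s+\varepsilon$ of $y$, and it satisfies $|k_m-v_m^\pm|\le g^\pm+\varepsilon$. By Lemma 3.2-(i),
$$|y-v^\pm|\le3\sqrt m\,(g^\pm+\varepsilon).\tag{3.4}$$
Let $a^-$ be a lowest point of $K$ translated by $-se_m$, and $a^+$ a highest point translated by $se_m$. Then $a^\pm\in K^s$ and
$$\pm(a_m^\pm-z)=g^\pm-\rho^\pm\ge g^\pm/2,\qquad|a^\pm-v^\pm|\le s+2\sqrt m\rho^\pm\le2\sqrt m\,g^\pm.$$
So $\Sigma(u,K):=\{\bar y:(\bar y,z)\in K^s\}$ is non-empty, and
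$$|a^\pm-y|\le10\sqrt m\,(d(a^\pm,E)+\varepsilon).$$
Applying Lemma 2.1 to $K^s$ and to $y=(\bar y,z)$ with $\bar y\in\Sigma(u',K')$, and then exchanging the two pairs, we get
$$d_H(\Sigma(u,K),\Sigma(u',K'))\le(1+10\sqrt m)\big(|z-z'|+|s-s'|+d_H(K,K')\big).$$
Hence the map
$$T_0(u,K):=\big(R_{m-1}(\bar u,\Sigma(u,K)),\,z\big)\in K^s\cap E$$
is Lipschitz, and it fixes the points of $K$. If $z\ne u_m$, then $E$ misses $\operatorname{int}K$. If $z=u_m$, then $T_0(u,K)$ equals $u$ or lies on $\operatorname{bdr}K^s$. Thus $T_0$ is a move.

If $s=0$, then $T_0(u,K)\in K$. If $s>0$, then $g^\pm=2\rho^\pm>0$ for one of the signs, and for that sign (3.4) gives
$$\rho^\pm>0,\qquad|T_0(u,K)-v^\pm|\le r_0\rho^\pm.\tag{3.5}$$

STEP 2 (the tips): Fix $r>0$ and a sign, which we omit from $v$ and $\rho$. By Lemmas 3.1 and 3.2,
$$T_r^\pm(u,K):=u+\rho\,\Theta_r(\omega,J),\qquad\omega:=\frac{u-v}\rho,\quad J:=\frac{K-v}\rho,$$
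defines a move on $\mathscr F_m$, where we set $T^\pm_r(u,K)=u$ if $\rho=0$. It displaces points by at most $M_r\rho$ and fixes those with $|u-v|\ge(r+1)\rho$. If $\rho>0$, it sends $B(v,r\rho)$ into $K$.

We check that it is Lipschitz. For two pairs, put
$$\delta=|u-u'|+d_H(K,K')+|v-v'|+|\rho-\rho'|.$$
If $\rho\rho'=0$, both displacements are at most $M_r\delta$. If $|\omega|,|\omega'|\ge r+1$, both vanish. So we may assume $\rho,\rho'>0$ and $|\omega'|\le r+1$. Then $\rho|\omega-\omega'|\le(r+1)\delta$. Moreover, for $|y|\le M_r$,
$$\begin{aligned}\rho\,|d(y,J)-d(y,J')|&\le|d(v+\rho y,K)-d(v'+\rho'y,K')|+|\rho-\rho'|\,d(y,J')\\&\le(1+2M_r+r_0)\,\delta.\end{aligned}$$
By Lemma 3.1-(ii), $|\rho\Theta_r(\omega,J)-\rho'\Theta_r(\omega',J')|$ is at most a constant times $\delta$.

STEP 3 (composition): Let $r_1=r_0+M_{r_0}$ and $r_2=r_1+1+M_{r_1}$. Omitting $K$, put
$$u^0=T_0(u),\quad u^1=T^-_{r_0}(u^0),\quad u^2=T^+_{r_1}(u^1),\quad u^3=T^-_{r_2}(u^2).$$
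It remains to show that $u^3\in K$. This is clear if $u^0\in K$ or if (3.5) holds with the minus sign. Suppose that (3.5) holds with the plus sign.

If $u^1=u^0$ or $\rho^-\le\rho^+$, then $|u^1-v^+|\le r_1\rho^+$, and so $u^2\in K$. Otherwise $\rho^->\rho^+$ and $|u^0-v^-|<(r_0+1)\rho^-$. Then $|u^2-v^-|\le r_2\rho^-$, and so $u^3\in K$. ∎

*Proof of Theorem 3.1.* We first find a Lipschitz boundary retraction $R$ on $\mathscr C_b^m$. For $m=1$, take the nearest point map. Let $m\ge2$ and assume the theorem in dimension $m-1$. After permuting coordinates, Lemma 3.3 gives a Lipschitz boundary retraction $T_i$ on each $\mathscr F_i$. The set
$$K_i:=K+\big[0,\ \max_jw_j(K)-w_i(K)\big]e_i$$
belongs to $\mathscr F_i$, contains $K$, and is Lipschitz in $K$. It equals $K$ for at least one $i$. So we may take for $R$ the composition of the moves $T_i(\cdot,K_i)$, $i=1,\dots,m$.

Let $L$ be a Lipschitz constant of $R$. For $K\in\mathscr C^m$, define
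$$R_m(u,K):=R(u,P_{L+2}(u,K)).$$
Statement (ii) follows from Lemma 2.2, and points of $K$ are fixed. If $u\notin K$, then $R_m(u,K)\in\operatorname{bdr}P_{L+2}(u,K)$. As in (3.1), this point is within $(L+1)d(u,K)$ of $u$. It is therefore interior to the truncating ball, and so it belongs to $\operatorname{bdr}K$. ∎

By (ii), $R_m$ is continuous for the separable metrizable topology of locally uniform convergence of distance functions. Hence $t\mapsto R_m(u(t),K(t))$ is measurable whenever $u(\cdot)$ and $K(\cdot)$ are. The next lemma provides surjectivity.

**Lemma 3.4.** *Let $K\in\mathscr C^m$ and $G\in\mathscr C_b^m$.*

*Then $G\cap\operatorname{bdr}K\subset R_m(\operatorname{bdr}G,K)$.*

*Proof.* Let $y\in G\cap\operatorname{bdr}K$. We may assume $y\in\operatorname{int}G$. Let $\nu$ be a unit outer normal to $K$ at $y$. For $\varepsilon>0$, the set $K_\varepsilon=K+\varepsilon(\mathbb B-\nu)$ has non-empty interior, and $y\in\operatorname{bdr}K_\varepsilon$.

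Suppose $y\notin R_m(\operatorname{bdr}G,K_\varepsilon)$. Then the Brouwer degree $\deg(R_m(\cdot,K_\varepsilon),\operatorname{int}G,y')$ is constant for $y'$ near $y$. It is $0$ if $y'\notin K_\varepsilon$. It is $1$ if $y'\in\operatorname{int}K_\varepsilon$, since $y'$ is then its only preimage and the map is the identity near it. Both kinds of points accumulate at $y$, which is a contradiction.

Thus $y$ is within $2\Lambda_m\varepsilon$ of the compact set $R_m(\operatorname{bdr}G,K)$, for every $\varepsilon>0$. ∎

**Corollary 3.1.** *Let $I$ be an interval, and let $Q:I\times\mathbb R^k\to\mathscr C_b^m$ be measurable in $t$ and $c_r(t)$-Lipschitz in $x$ on each $B(0,r)$. Assume $Q(t,x)\subset\eta(t,x)\mathbb B$, with $\eta\ge0$ measurable in $t$.*

*Then there is $\phi:I\times\mathbb R^k\times\mathbb B\to\mathbb R^m$, measurable in $t$, such that*
$$\phi(t,x,\mathbb B)=Q(t,x),\qquad\phi(t,x,\operatorname{bdr}\mathbb B)=\operatorname{bdr}Q(t,x),$$
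*and, for $x,y\in B(0,r)$ and $u,v\in\mathbb B$,*
$$|\phi(t,x,u)-\phi(t,y,v)|\le\Lambda_m\big(c_r(t)|x-y|+|\eta(t,x)u-\eta(t,y)v|\big).$$

*Proof.* Take $\phi(t,x,u)=R_m(\eta(t,x)u,Q(t,x))$ and apply Lemma 3.4 with $G=\eta(t,x)\mathbb B$. ∎

## 4. Graphical representation of convex Hamiltonians

Let $I\subset\mathbb R^+$ be a closed interval, and let $H:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ be measurable in $t$. Put $H^*(t,x,q):=\sup_p\{\langle p,q\rangle-H(t,x,p)\}$. As in [4], $D(t,x)$, $Ep(t,x)$, and $Gr(t,x)$ denote the domain, the epigraph, and the graph of $H^*(t,x,\cdot)$. We consider the following conditions.

**H.1.** $H(t,x,\cdot)$ is convex for all $t,x$.

**H.2.** For every $r>0$ there is a measurable $C_r:I\to\mathbb R^+$ such that
$$|H(t,x,p)-H(t,y,p)|\le C_r(t)(1+|p|)|x-y|$$
for all $t\in I$, $x,y\in B(0,r)$, and $p\in\mathbb R^n$.

**H.3.** For every $r>0$ there is a measurable $k_r:I\to\mathbb R^+$ with the following property. If $t\in I$, $y\in B(0,r)$, and $w\in D(t,y)\cap\operatorname{bdr}D(t,y)$, then
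$$H^*(t,x,q)\le H^*(t,y,w)+k_r(t)(|x-y|+|q-w|)$$
for all $(x,q)$ close enough to $(y,w)$ with $x\in B(0,r)$ and $q\in\operatorname{bdr}D(t,x)$.

**Definition 4.1.** A *Lipschitz graphical representation* of $H$ consists of a set $U$ and a map $(f,\ell):I\times\mathbb R^n\times U\to\mathbb R^n\times\mathbb R$, measurable in $t$, with two properties:

- $(f,\ell)(t,x,U)=Gr(t,x)$ for all $t,x$;
- for every $r>0$ there is a measurable $\lambda_r:I\to\mathbb R^+$ such that $(f,\ell)(t,\cdot,u)$ is $\lambda_r(t)$-Lipschitz on $B(0,r)$ for all $t,u$.

Under H.1, such a pair represents $H$, because $H^{**}=H$. Below we write
$$\Lambda:=\Lambda_{n+1},\qquad A:=\Lambda+2,\qquad\kappa:=\Lambda(\Lambda+5),\qquad h(t,x):=\max_{|p|\le A}H(t,x,p).$$

**Theorem 4.1 (Representation).** *Assume H.1–2.*

*Then there is $\phi=(f,\ell_0):I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n\times\mathbb R$ such that, with $\ell(t,x,u):=H^*(t,x,f(t,x,u))$:*

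*(i) $f$, $\ell_0$, and $\ell$ are measurable in $t$;*

*(ii) for all $t\in I$, $x,y\in B(0,r)$, and $u,v\in\mathbb R^n$,*
$$|\phi(t,x,u)-\phi(t,y,v)|\le\kappa\,(C_r(t)|x-y|+|u-v|);$$

*(iii) $\phi(t,x,\mathbb R^n)=\operatorname{bdr}Ep(t,x)$ and $(f,\ell)(t,x,\mathbb R^n)=Gr(t,x)$;*

*(iv) every $q\in D(t,x)$ equals $f(t,x,u)$ for some $u$ with $|u|\le h(t,x)+H^*(t,x,q)+A|q|$;*

*(v) $\ell(t,x,u)=\ell_0(t,x,u)$ whenever $f(t,x,u)\in\operatorname{int}D(t,x)$. In particular, $\ell=\ell_0$ if all the sets $D(t,x)$ are open.*

*If H.3 also holds, then $(f,\ell)$ is a Lipschitz graphical representation, and:*

*(vi) for all $t\in I$, $x,y\in B(0,r)$, and $u,v\in\mathbb R^n$,*
$$|\ell(t,x,u)-\ell(t,y,v)|\le\kappa(1+k_r(t))(C_r(t)|x-y|+|u-v|)+k_r(t)|x-y|.$$

We need two lemmas. The first is known; see [10, Proposition 2.1, Corollary 2.2, and Theorem 2.3].

**Lemma 4.1 ([10]).** *Assume H.1–2.*

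*Then:*

*(i) $H^*(t,\cdot,\cdot)$ is lower semicontinuous, $Ep(t,x)\in\mathscr C^{n+1}$, and $Ep(\cdot,x)$ is measurable;*

*(ii) for $x,y\in B(0,r)$ and $q\in D(t,x)$, there is $w\in D(t,y)$ with*
$$|q-w|\le C_r(t)|x-y|,\qquad H^*(t,y,w)\le H^*(t,x,q)+C_r(t)|x-y|.$$
*In particular, $d_H(Ep(t,x),Ep(t,y))\le2C_r(t)|x-y|$.*

**Lemma 4.2.** *Assume H.1–3. Let $y\in B(0,r)$ and $w\in D(t,y)\cap\operatorname{bdr}D(t,y)$. Let $(x_i,q_i)\to(y,w)$, with $x_i\in B(0,r)$ and $q_i\in D(t,x_i)$.*

*Then $\limsup_iH^*(t,x_i,q_i)\le H^*(t,y,w)$.*

*Proof.* We omit $t$. Let $\nu$ be a unit outer normal to $D(y)$ at $w$. By Lemma 4.1, $\varepsilon_i:=d_H(D(x_i),D(y))\to0$.

Suppose first that $\langle\nu,\cdot-w\rangle=0$ on $D(y)$. Then the line $q_i+\mathbb R\nu$ meets $\operatorname{cl}D(x_i)$ in a segment of length at most $2\varepsilon_i$. Its endpoints lie in $\operatorname{bdr}D(x_i)$ and tend to $w$. The claim follows from H.3 and convexity.

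Otherwise, fix $a\in D(y)$ with $\langle\nu,a-w\rangle<0$. Lemma 4.1 gives $a_i\in D(x_i)$ with $a_i\to a$ and $H^*(x_i,a_i)$ bounded above. We have $\langle\nu,\cdot-w\rangle\le\varepsilon_i$ on $D(x_i)$, while $\langle\nu,q_i-a_i\rangle$ has a positive limit. So, for large $i$, there are $\tau_i\ge0$ with $\tau_i\to0$ and
$$b_i:=q_i+\tau_i(q_i-a_i)\in\operatorname{bdr}D(x_i).$$
By convexity, $(1+\tau_i)H^*(x_i,q_i)\le H^*(x_i,b_i)+\tau_iH^*(x_i,a_i)$. Since $b_i\to w$, the claim follows from H.3. ∎

*Proof of Theorem 4.1.* Define
$$\phi(t,x,u):=R_{n+1}\big((u,\ A|u|-h(t,x)),\ Ep(t,x)\big).$$
The suprema defining $h$ and $H^*$ can be taken over countable sets, so (i) holds. The function $h(t,\cdot)$ is $(1+A)C_r(t)$-Lipschitz on $B(0,r)$. Hence (ii) follows from Theorem 3.1 and Lemma 4.1.

Fix $(t,x)$ and omit it. Since $H^*(q)\ge A|q|-h$, the epigraph is contained in the cone
$$\Gamma:=\{(u,\zeta):\zeta\ge A|u|-h\}.$$
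So $\operatorname{bdr}\Gamma$ misses $\operatorname{int}Ep$, and $\phi(\mathbb R^n)\subset\operatorname{bdr}Ep$.

Conversely, let $(q,z)\in\operatorname{bdr}Ep$ and put $b=h+z+A|q|$. We claim that
$$(u,\zeta)\in\Gamma,\quad R_{n+1}((u,\zeta),Ep)=(q,z)\quad\Longrightarrow\quad|u|\le\sigma:=\frac{\zeta+h}A\le b.\tag{4.1}$$
Indeed, if $\zeta\ge z$, then $(q,\zeta)\in Ep$, and (3.1) gives $\zeta-z\le(A-1)|u-q|$. This inequality is trivial if $\zeta<z$. Thus $A\sigma-h-z\le(A-1)(\sigma+|q|)$, which proves (4.1).

Let $G=\Gamma\cap\{\zeta+h\le A(b+1)\}$. By (4.1), applied to $(q,z)$ itself, $(q,z)\in G$. Lemma 3.4 gives a preimage of $(q,z)$ on $\operatorname{bdr}G$. By (4.1), it is not on the top face, so it lies on $\operatorname{bdr}\Gamma$. Therefore $(q,z)=\phi(u)$ with $|u|\le b$. Since $Gr\subset\operatorname{bdr}Ep\subset Ep$, this proves (iii) and (iv).

We always have $\ell\le\ell_0$. A convex function is continuous on the interior of its domain, so over $\operatorname{int}D$ the boundary of $Ep$ coincides with the graph. This gives (v).

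Now assume H.3 and fix $t$ and $r$. The function $\ell$ is finite and lower semicontinuous on $B(0,r)\times\mathbb R^n$. By Lemma 2.3, it suffices to bound $\ell(x,u)-\ell(y,v)$ from above by the right side of (vi), for $(x,u)$ near a given $(y,v)$. If $\ell(y,v)=\ell_0(y,v)$, this follows from $\ell\le\ell_0$ and (ii).

Suppose $\ell(y,v)<\ell_0(y,v)$. By (v), $w:=f(y,v)\in D(y)\cap\operatorname{bdr}D(y)$. We claim that $f(x,u)\in\operatorname{bdr}D(x)$ for all $(x,u)$ near $(y,v)$. Otherwise (v) gives a sequence $(x_i,u_i)\to(y,v)$ with
$$H^*(x_i,f(x_i,u_i))=\ell_0(x_i,u_i)\to\ell_0(y,v)>H^*(y,w),$$
contrary to Lemma 4.2. The required bound now follows from H.3 and (ii). ∎

For $n=1$, condition H.3 cannot be weakened.

**Proposition 4.1.** *Let $n=1$ and assume H.1–2.*

*Then the following statements are equivalent:*

*(i) $H$ has a Lipschitz graphical representation;*

*(ii) for every $r>0$ there is a measurable $\lambda_r:I\to\mathbb R^+$ such that $Gr(t,\cdot)$ is $\lambda_r(t)$-Lipschitz on $B(0,r)$ for $d_H$;*

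*(iii) H.3 holds.*

*Proof.* The implication (i)⇒(ii) is immediate in any dimension, and (iii)⇒(i) is Theorem 4.1.

Assume (ii). Fix $t$ and $r$, and put $\lambda=1+\lambda_r(t)+C_r(t)$ and $L=H^*(t,\cdot,\cdot)$. All states below belong to $[-r,r]$. As $n=1$, the function $L(x,\cdot)$ is continuous from $\operatorname{cl}D(x)$ to $(-\infty,+\infty]$, and $Gr(x)$ is closed. We verify H.3 at $(y,w)$ with $k_r(t)=\lambda$.

If $D(y)=\{w\}$, then (ii) gives $L(x,\cdot)\le L(y,w)+\lambda|x-y|$ on $D(x)$, and hence on its closure.

Otherwise, by symmetry, let $w$ be the right endpoint of $D(y)$. By Lemma 4.1, $b(x):=\sup D(x)$ is finite and $\lambda$-Lipschitz. Near $(y,w)$, it is the only boundary point of $D(x)$. The function $e(x):=L(x,b(x))$ is lower semicontinuous. Approaching $b(x)$ from within $D(x)$ and using (ii), we get, for $x\ne x'$,
$$e(x)\le\lambda|x-x'|+\sup\{L(x',q):q\in D(x'),\ |q-b(x')|\le3\lambda|x-x'|\}.\tag{4.2}$$
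So $\{e<\infty\}$ is relatively open, and $e$ is continuous there.

The function $\mu(x):=\inf L(x,\cdot)=-H(t,x,0)$ is $\lambda$-Lipschitz, and $\mu\le e$. If $\mu(x')<e(x')<\infty$, convexity shows that the supremum in (4.2) equals $e(x')$ for $x$ near $x'$. By Lemma 2.3, $e$ is $\lambda$-Lipschitz on each component of $\{\mu<e<\infty\}$. If a compact interval in $\{e<\infty\}$ contains points where $e=\mu$, we split it at the first and the last of them. It follows that $e$ is $\lambda$-Lipschitz on every interval in $\{e<\infty\}$, and in particular near $y$. ∎

The implication (ii)⇒(i) fails in every higher dimension. The arcs in the proof below are modelled on the classical examples of continuous non-convex valued maps without continuous selections (cf. [2, Chapter 1]).

**Proposition 4.2.** *Let $n\ge2$. There is an autonomous Hamiltonian satisfying H.1–2, with $Gr(\cdot)$ uniformly bounded and globally Lipschitz, that has no Lipschitz graphical representation.*

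*Proof.* It is enough to treat $n=2$, since further coordinates can be added as dummy variables. Identify $\mathbb R^2$ with $\mathbb C$. For $|\zeta|\le2$, put $a(\zeta)=\zeta/\max\{1,|\zeta|\}$. Let $S(\zeta)$ be the unit circle if $|\zeta|\le1$, and
$$S(\zeta)=\{a(\zeta)e^{i\theta}:|\zeta|-1\le|\theta|\le\pi\}\quad\text{if }|\zeta|>1.$$
Both $a$ and $S$ are Lipschitz.

Let $\psi:\mathbb R^2\to2\mathbb B$ be Lipschitz, equal to the identity on $2\mathbb B$, and zero outside $3\mathbb B$. Put
$$x_j=(2^{-j},0),\qquad\zeta(x)=\sum_{j\ge4}\psi(4^j(x-x_j)),\qquad\beta(x)=\min\{|x|,1\}.$$
The terms of the sum have disjoint supports, and $\beta^2\le4\cdot4^{-j}$ on the $j$-th one. Hence, writing $a=a(\zeta(x))$ and $S=S(\zeta(x))$, the maps $\beta^2a$ and $\beta^2S$ are Lipschitz in $x$. So
$$H(x,p):=\max\Big\{\beta^2\langle p,a\rangle,\ \max_{b\in S}\beta^2\langle p,b\rangle-\beta\Big\}$$
satisfies H.1–2.

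The domain $D(x)=\beta^2\operatorname{co}(\{a\}\cup S)$ is the union of the segments $\beta^2[a,b]$ with $b\in S\setminus\{a\}$. For $z\in[0,1]$, convexity gives $H^*(x,\beta^2((1-z)a+zb))\le\beta z$. If $x\ne0$, the vector $p=b/(\beta(1-\langle a,b\rangle))$ satisfies $H(x,p)=\beta^2\langle p,a\rangle$ and yields the reverse inequality. Thus, for all $x$,
$$Gr(x)=\big\{\big(\beta^2((1-z)a+zb),\ \beta z\big):z\in[0,1],\ b\in S\setminus\{a\}\big\}.$$
Allowing every $b\in S$ gives the closure of this set. So $Gr$ is bounded and Lipschitz.

Suppose that $(f,\ell)$ is a Lipschitz graphical representation. Fix $t$ and put $\lambda=\lambda_1(t)$. Choose $j\ge4$ with $2^j>2\lambda$, and $u\in U$ with $\ell(x_j,u)=\beta(x_j)=2^{-j}$. On the disc $B(x_j,2\cdot4^{-j})$ we have $z(x):=\ell(x,u)/\beta(x)>0$. Therefore
$$b(x):=a+\frac{f(x,u)/\beta^2-a}{z(x)}\in S(\zeta(x))$$
is continuous there.

The map $\zeta$ is a homeomorphism of this disc onto $2\mathbb B$. So we obtain a continuous $\tilde b$ on $2\mathbb B$ with $\tilde b(\zeta)\in S(\zeta)$. By Brouwer's theorem, $2\tilde b(\zeta)=\zeta$ for some $\zeta$. Then $|\zeta|=2$ and $\tilde b(\zeta)=a(\zeta)\notin S(\zeta)$, which is a contradiction. ∎

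**Remark 4.1.**

(a) H.3 is void when all the domains are open, for instance when $H$ is superlinear in $p$. It also holds when $H^*$ is Lipschitz on its domain, as in [6, 14].

(b) H.3 holds for $\sqrt{1+|p|^2}-|x|$ and for $|x|\sqrt{1+|p|^2}$, whose transforms have boundary values $|x|$ and $0$. Neither transform is Lipschitz on its domain, and the second domain collapses to a point at $x=0$.

(c) For $n\ge2$, H.3 is not necessary. A Hamiltonian depending only on $p$ satisfies Definition 4.1 with $U=Gr$, whereas H.3 fails when $H^*(q)=-\sqrt{1-q_1^2}$ with domain $[-1,1]^n$. We do not obtain a characterization in these dimensions.

(d) The constant $\Lambda_m$ produced by our induction is far larger than the constant $5m$ of the Steiner parametrization. We do not know whether it can be taken polynomial in $m$.

## 5. Control problems on infinite horizon

Let $I=\mathbb R^+$ and let $\Omega\subset\mathbb R^n$ be closed and non-empty. We add two conditions of the type used in [4, 12].

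**H.4.** There is $\gamma:\mathbb R^+\times\mathbb R^n\to\mathbb R^+$, measurable in $t$ and $C_r(t)$-Lipschitz in $x$ on each $B(0,r)$, such that $|q|+|H^*(t,x,q)|\le\gamma(t,x)$ for all $q\in D(t,x)$.

**H.5.** There is $\varphi\in L^1(\mathbb R^+)$ such that $H(t,x,0)\le\varphi(t)$ for all $t,x$.

A *feasible arc* from $(t,x)$ is a locally absolutely continuous $\xi:[t,+\infty)\to\Omega$ with $\xi(t)=x$. By H.5, $H^*\ge-\varphi$, so its action
$$\mathscr A(\xi):=\int_t^{+\infty}H^*(s,\xi(s),\xi'(s))\,ds\in\mathbb R\cup\{+\infty\}$$
is well defined.

**Theorem 5.1.** *Assume H.1–5.*

*Then $H$ has a Lipschitz graphical representation $(\hat f,\hat\ell)$ with control set $\mathbb B\subset\mathbb R^n$, locally Lipschitz in $(x,u)$, such that for every initial datum $(t,x)\in\mathbb R^+\times\Omega$:*

*(i) a feasible arc $\xi$ solves $\xi'=\hat f(s,\xi,u)$ for some measurable $u(\cdot)$ with values in $\mathbb B$ if and only if $\xi'(s)\in D(s,\xi(s))$ a.e.;*

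*(ii) every such control satisfies $\int_t^{+\infty}\hat\ell(s,\xi(s),u(s))\,ds=\mathscr A(\xi)$;*

*(iii) the value of the state constrained control problem is the infimum of $\mathscr A$ over feasible arcs. When it is finite, a feasible trajectory-control pair is optimal if and only if its trajectory minimizes $\mathscr A$.*

*Proof.* By H.4 and $H=H^{**}$, we have $h\le A\gamma$. So the bound in Theorem 4.1-(iv) is at most $2A\gamma$. Hence
$$(\hat f,\hat\ell)(t,x,u):=(f,\ell)(t,x,2A\gamma(t,x)u)$$
maps $\mathbb B$ onto $Gr(t,x)$. Its regularity follows from Theorem 4.1-(i), (ii), (vi) and H.4.

Statement (i) follows from Filippov's measurable selection theorem [3, Section 8.2], applied to the Carathéodory map $(s,u)\mapsto\hat f(s,\xi(s),u)$. Statement (ii) holds because $\hat\ell=H^*(\cdot,\cdot,\hat f)$. An arc of finite action satisfies $\xi'(s)\in D(s,\xi(s))$ a.e., so (iii) follows from (i) and (ii). ∎

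**Remark 5.1.** Epigraphical representations give the same value function. This is the function characterized as the weak solution of (1.1) vanishing at infinity in [5, 12], under the further assumptions made there. What they lack in general is (ii), since two controls producing the same trajectory may have different costs (cf. [10, Example 3.6]).
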